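# Online Learning and Matching with Unknown Arrival Rate Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform with limited stock recommends items to customers whose types arrive as non-stationary Poisson processes. It knows neither the purchase probabilities nor the rate functions, only a class that contains the rate functions. We ask how much the smoothness of that class is worth. For fixed numbers of types and items, and every convex class of rates bounded above and away from zero, we determine the minimax regret up to a constant factor. With about $T$ customers, polynomial rates of degree $d\ge1$ give regret $\Theta(T^{2d/(2d+1)})$. Analytic rates give $\Theta\big(T(\log T)^{-1/2}e^{-\sqrt{2\alpha\log T}}\big)$, where $\alpha$ is a conformal invariant of the domain of analyticity. Under bounds on all derivatives, the average regret can tend to zero exactly when the bounds satisfy the Denjoy–Carleman condition. One algorithm has vanishing average regret for all analytic rates, but none does for all quasi-analytic rates.

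**Key words.** online algorithms, resource allocation, non-stationary arrivals, minimax regret, extrapolation, quasi-analytic functions

**AMS subject classifications.** 90B05, 68W27, 62C20, 26E10

## 1. Introduction

When an e-commerce platform shows a scarce item to a customer, it may lose the chance to sell that item later. Whether the recommendation is sound depends on how many customers of each type are still to come. If traffic changes over the selling period, these numbers must be extrapolated from the traffic seen so far, and many recommendations are made before the extrapolation can be trusted.

Boskovic, Chen, Kufel and Zhou [5] model such traffic by Poisson processes with slowly changing rates. They cut time into nearly stationary segments and learn customer preferences within each one. Their segmentation takes the rate functions as input, and their experiments use linear, quadratic and trigonometric rates. This suggests a question. Suppose that the platform knows only that the rates are of such a form, or only that they are smooth. Can its average regret tend to zero, and how fast?

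In this paper, we answer the question for every convex class of rate functions. The regret is governed by the largest product of two quantities: how long two members of the class remain indistinguishable, and how much their total demands differ (Theorem 3.9). Evaluating this product gives the following orders, where $T$ is the scale of the market.

| Class of rate functions | Minimax regret |
|---|---|
| Periodic with period $\nu$ | $\Theta(\sqrt T+\nu T)$ |
| Polynomials of degree at most $d$, $d\ge1$ | $\Theta(T^{2d/(2d+1)})$ |
| Bounded frequency | $T\exp\big(-(1+o(1))\sqrt{\log T\log\log T}\big)$ |
| Bounded and analytic on a domain | $\Theta\big(T(\log T)^{-1/2}\exp(-\sqrt{2\alpha\log T})\big)$ |
| Quasi-analytic derivative bounds | $o(T)$ |
| Non-quasi-analytic derivative bounds | $\Theta(T)$ |

Thus the linear and quadratic rates of [5] cost $T^{2/3}$ and $T^{4/5}$ when their coefficients are unknown. Our upper bounds hold with unknown preferences, and our lower bounds hold even with known preferences.

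Section 2 reviews earlier work. Section 3 presents the algorithm and proves matching regret bounds. Section 4 derives the table, and Section 5 treats unknown smoothness. Sections 6 and 7 give conclusions and open problems.

## 2. Background

### 2.1. Offline Problem

There are $n\ge2$ items and $m\ge2$ customer types. Item $i$ has reward $r_i\in[0,1]$ and integer stock $b_i\ge0$. A customer of type $j$ who is shown item $i$ buys it with probability $P_{ij}$. The expected number of type $j$ customers is $T\theta_j$, where $\theta_j\le1$.

Let $\mathcal X$ be the set of nonnegative $n\times m$ matrices whose columns sum to one, and write $(\theta\circ x)_{ij}=\theta_jx_{ij}$. Define

$$F(y,Q)=\sum_i r_i\min\Big\{\frac{b_i}{T},\ \sum_jQ_{ij}y_{ij}\Big\},\qquad V=\max_{x\in\mathcal X}F(\theta\circ x,P).\tag{2.1}$$

Then $TV$ is the value of the offline linear program of [5], without the regularizer and with the option of showing nothing. It bounds the expected revenue of every policy. Sampling from an optimal $x$ earns at least $TV-\sqrt{mnT}$, since the demand for each item is then Poisson. Hence any regret of larger order than $\sqrt T$ is also regret against the best informed online policy.

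### 2.2. Online Stationary Problem

With stationary arrivals and unknown outcomes, the regret is $\tilde O(\sqrt T)$ [1, 3]. We borrow from Agrawal and Devanur [1] the idea of maximizing a concave objective with optimistic estimates. With known rates and deterministic consumption, constant regret against the hindsight optimum is possible [6, 20]. Those algorithms suppress the small entries of a fluid solution, and our algorithm uses a soft form of this idea.

### 2.3. Online Non-stationary Problem

For arbitrary arrivals and large stock, Cheung et al. [7] obtain the optimal competitive ratio $1-1/e$, up to a learning term. Regret guarantees usually assume outside information, such as prior estimates [13], the demand totals [21], or a historical sample path [10]. Li and Zhang [16] obtain constant regret with known outcomes, given a forecast that is accurate in all but a bounded expected number of periods. Balseiro, Lu and Mirrokni [4] obtain $O(\sqrt{qT})$ for inputs with cycle length $q$, in a more general request model with observed outcomes. The analysis in [5] bounds an average regret of the dual objective, within one segment, by a constant proportional to the tolerance of the segmentation.

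The closest work is that of Lyu and Cheung [17], who study bandits with knapsacks given a black-box forecast of the total demand volume. Their upper bound sums the forecast errors over time. Their lower bound multiplies the error at one time by the share of demand already served, and they work out linear and autoregressive examples. Our lower bound has the same product form. We show that this form is attainable in the present model, and we identify the best forecast error for every convex class.

Our forecast follows Donoho's method for estimating linear functionals [9]; see [14] for Poisson observations. Demanet and Townsend [8] study the extrapolation of analytic functions from a fixed interval. In our problem, the interval that matters shrinks as $T$ grows. For bandits without stock constraints, finitely many derivatives already give sublinear regret [12].

## 3. Online Extrapolation Algorithm

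### 3.1. Mathematical Formulation

Time runs over $[0,1]$. Fix $\kappa\in(0,1)$ and $T\ge3$. A *rate function* is a Borel function $[0,1]\to[\kappa,1]$, and $\mathcal F$ is a nonempty convex set of rate functions. The types arrive as independent Poisson processes with intensities $T\lambda_j(t)$, where $\lambda_j\in\mathcal F$. Thus $\theta_j=\int_0^1\lambda_j$.

The platform knows $T,\kappa,\mathcal F,r,b$, but not $\lambda$ or $P$. It sees each customer's type, shows at most one item that is in stock, and observes whether the customer buys it.

**Definition 3.1.** The *regret* of an algorithm is $TV$ minus its expected revenue. The *minimax regret* $R_T(\mathcal F)$ is the infimum over algorithms of the supremum of the regret over $r,b,P$ and $\lambda\in\mathcal F^m$.

Write $\|u\|_t^2=\int_0^tu^2$ and $\mathcal U=\{f-g:f,g\in\mathcal F\}$.

**Definition 3.2.** A function $u$ is *hidden until $t$* if $T\|u\|_t^2\le1$. Set

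$$\omega_T(t)=\sup\Big\{\int_0^1u:\ u\in\mathcal U\text{ is hidden until }t\Big\},\qquad H_T(\mathcal F)=\sup_{0<t\le1}t\,\omega_T(t).$$

The function $\omega_T$ is nonincreasing and takes values in $[0,1]$. In this section, $C$ denotes constants that depend only on $m,n,\kappa$. The norm $\|\cdot\|_1$ is entrywise.

### 3.2. Forecasting the Totals

**Lemma 3.3.** *For each $t\in(0,1]$, there is an estimator of $\theta_j$ with values in $[\kappa,1]$ that uses only the type $j$ arrivals in $[0,t]$ and has mean squared error at most $2\omega_T(t)^2$ for every $\lambda_j\in\mathcal F$. This holds for every $T>0$.*

*Proof.* Let $\omega=\omega_T(t)$. The set $\mathcal U$ is convex and symmetric. For $u\in\mathcal U$, the function $u/\max\{1,\sqrt T\|u\|_t\}$ lies in $\mathcal U$ and is hidden until $t$. Therefore $\int_0^1u\le\omega+\omega\sqrt T\|u\|_t$, that is,

$$\sup_{u\in\mathcal U}\ \min_{\|\psi\|_t\le\omega\sqrt T}\Big(\int_0^1u-\int_0^t\psi u\Big)\le\omega .$$

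The ball is weakly compact. The expression is affine in each variable and weakly continuous in $\psi$. By Ky Fan's minimax theorem and symmetry, one $\psi$ in the ball satisfies $|\int_0^1u-\int_0^t\psi u|\le\omega$ for all $u\in\mathcal U$.

Fix $f_0\in\mathcal F$ and consider

$$\int_0^1f_0-\int_0^t\psi f_0+\frac1T\sum_{\text{arrival times }s\le t}\psi(s).$$

Its bias is at most $\omega$ in absolute value, and its variance is $T^{-1}\int_0^t\psi^2\lambda_j\le\omega^2$. Clipping it to $[\kappa,1]$ does not increase the error. ∎

On the time segment $(2^{-k},2^{-k+1}]$, let $\hat\theta(t)$ be the vector of these estimators at time $2^{-k}$. Then

$$\mathbb E\|\hat\theta(t)-\theta\|_1^2\le(h/t)^2\qquad(0<t\le1)\tag{3.1}$$

holds with $h=3mH_T(\mathcal F)$.

### 3.3. Upper Confidence Bounds

Suppose that item $i$ has been shown to $k\ge1$ customers of type $j$, and a fraction $\hat P^{(k)}_{ij}$ of them bought it. We use the index of Audibert and Bubeck [2],

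$$U_{ij}^{(k)}=\min\Big\{1,\ \hat P_{ij}^{(k)}+\sqrt{\tfrac4k\log^+(T/k)}\Big\},\qquad U^{(0)}_{ij}=1.$$

By [15, Lemma 9.3], for every $a>0$,

$$\mathbb P\big(U^{(k)}_{ij}\le P_{ij}-a\text{ for some }k\big)\le\frac{15}{Ta^2}.\tag{3.2}$$

Let $U(t)$ be the matrix of indices just before time $t$.

### 3.4. Algorithm Description

The algorithm *assigns* a type $j$ customer arriving at time $t$ to item $i$ with probability $q_{ij}(t)$. If that item is sold out, nothing is shown or observed. Ties in maximizations are broken by a fixed rule.

> **Algorithm 1: Online Extrapolation Algorithm**
>
> **Input:** $T,\kappa,r,b$ and a forecast $\hat\theta(t)$ based on arrivals before $t$.
> **Output:** item assignments.
>
> Set $\tau=\kappa/(2mn^{3/2})$.
>
> **Stage I** ($t\le\tau$). Let $x(t)\in\mathcal X$ maximize $F(\hat\theta(t)\circ x,U(t))$. Use
> $$q_{ij}(t)=x_{ij}(t)^{3/2}\Big/\sum_lx_{lj}(t)^{3/2}.$$
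>
> **Stage II** ($\tau<t\le2\tau$). Let $F'$ be the function (2.1) with the stock $b'$ left at time $\tau$. Put $\hat\theta'_j=(\hat\theta_j(\tau)-N_j/T)^+$, where $N_j$ counts the type $j$ arrivals in Stage I. Let $x(t)\in\mathcal X$ maximize $F'(\hat\theta'\circ x,U(t))$. Use $q(t)=x(t)$.
>
> **Stage III** ($t>2\tau$). Put $\bar x=\tau^{-1}\int_\tau^{2\tau}x(t)\,dt$ and $\hat z=(\hat\theta'\circ\bar x-N'/T)^+$, where $N'_{ij}$ counts the assignments in Stage II. Let $q$ be $\hat z$ with its columns normalized. A zero column is replaced by the uniform distribution.

The power $3/2$ meets two needs. Since it exceeds one, small entries of $x(t)$ caused by forecast errors are rarely played. Since it is less than two, each entry is played often enough to learn its purchase probability to the required accuracy.

### 3.5. Upper Bound of Regret

Give each pair $(i,j)$ an independent sequence of Bernoulli($P_{ij}$) variables. Each assignment of type $j$ to item $i$ reads the next entry, and we call an entry equal to one an *acceptance*. An acceptance is a sale if the item is in stock.

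For a time interval $I$, let $A_{ij}(I)=\int_I\lambda_jq_{ij}\,dt$. The number of assignments of $j$ to $i$ in $I$ has compensator $TA_{ij}(I)$. The number of acceptances of $i$ has compensator $T\sum_jP_{ij}A_{ij}(I)$. Both compensators are at most $mT$, so for either count

$$\mathbb E\,|\text{count}-\text{compensator}|\le\sqrt{mT}.\tag{3.3}$$

Put $\theta_j'=\int_\tau^1\lambda_j$ and $V'=\max_{x\in\mathcal X}F'(\theta'\circ x,P)$. For $S\subseteq[n]$, define

$$G_S(y)=\sum_{i\in S}\frac{r_ib_i}{T}+\sum_{i\notin S}r_i\min\Big\{\frac{b_i}T,\sum_jP_{ij}y_{ij}\Big\},$$

and define $G'_S$ in the same way from $b'$. These functions are concave and 1-Lipschitz in $\|\cdot\|_1$. We first show that each plan $x(t)$ is nearly optimal.

**Lemma 3.4.** *There is a process $\xi\ge0$ with $\mathbb E\int_0^{2\tau}\xi\,dt\le CT^{-1/2}$ such that, whenever $S$ contains all items sold out before $t$,*

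$$G_S(\theta\circ x(t))\ge V-2\|\hat\theta(t)-\theta\|_1-\xi(t)\qquad(t\le\tau),$$

$$G'_S(\theta'\circ x(t))\ge V'-2\|\hat\theta'-\theta'\|_1-\xi(t)\qquad(\tau<t\le2\tau).$$

*Proof.* Let $D=\sum_{i,j}\sup_k(P_{ij}-U_{ij}^{(k)})^+$. Let $w_{ij}(t)=(U_{ij}(t)-P_{ij})^+$ if item $i$ is in stock just before $t$, and $w_{ij}(t)=0$ otherwise. Put $\xi=D+\sum_{i,j}x_{ij}w_{ij}$.

Let $x^*$ attain $V$. The optimality of $x(t)$ and the Lipschitz property of $F$ give

$$F(\theta\circ x(t),U(t))\ge F(\theta\circ x^*,U(t))-2\|\hat\theta(t)-\theta\|_1\ge V-D-2\|\hat\theta(t)-\theta\|_1 .$$

Comparing item by item, the left side is at most $G_S(\theta\circ x(t))+\sum_{i,j}x_{ij}(t)w_{ij}(t)$. This proves the first inequality, and the second is proved identically.

Integrating (3.2) gives $\mathbb ED\le CT^{-1/2}$. In Stages I and II, we have $q_{ij}\ge x_{ij}^{3/2}$. Let $Z$ be the total number of type $j$ arrivals. It is independent of the Bernoulli sequences, and $\mathbb EZ\le T$. Assignments of $j$ to $i$ have intensity at least $\kappa Tq_{ij}$, so

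$$\kappa T\,\mathbb E\int_0^{2\tau}(x_{ij}w_{ij})^{3/2}dt\le\mathbb E\sum_{k=0}^{Z-1}\big((U_{ij}^{(k)}-P_{ij})^+\big)^{3/2}\le1+C\,\mathbb E\sum_{k=1}^{Z}\Big(\frac{1+\log^+(T/k)}k\Big)^{3/4}.$$

The terms with $k\le T$ sum to at most $CT^{1/4}$, and each later term is at most $T^{-3/4}$. So the right side is at most $CT^{1/4}$. Hölder's inequality now gives $\mathbb E\int_0^{2\tau}x_{ij}w_{ij}\,dt\le(CT^{-3/4})^{2/3}\le CT^{-1/2}$. ∎

The next lemma is the main step. The bound $h/t$ on the forecast error is not integrable, yet Stage I loses only $O(h)$ to it.

**Lemma 3.5.** *If (3.1) holds, the revenue $\mathrm{Rev}_1$ of Stage I satisfies*

$$\mathbb E[\mathrm{Rev}_1/T+V']\ge V-C(h+T^{-1/2}).$$

*Proof.* Put $\varepsilon(t)=2\|\hat\theta(t)-\theta\|_1+\xi(t)$. For every constant $\gamma>0$, the inequalities of Chebyshev and Markov give

$$\gamma\int_0^\tau\mathbb P(\varepsilon(t)\ge\gamma)\,dt\le\gamma\int_0^\infty\min\Big\{1,\frac{16h^2}{\gamma^2t^2}\Big\}dt+2\,\mathbb E\int_0^\tau\xi\,dt\le8h+CT^{-1/2}.\tag{3.4}$$

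For $S\subseteq[n]$ and $s\in[0,1]$, define the deterministic function

$$\Gamma^S_{ij}(s)=\Big(V-\max\{G_S(\theta\circ x):x\in\mathcal X,\ x_{ij}\ge s\}\Big)^+ .$$

It is nondecreasing, and it is convex because $G_S$ is concave. It vanishes at $0$ because $G_S\ge F(\cdot,P)$. Let $S^*$ be the set of items sold out by time $\tau$. Lemma 3.4 gives $\Gamma_{ij}^{S^*}(x_{ij}(t))\le\varepsilon(t)$ for $t\le\tau$.

Fix $(i,j)$ and put $\gamma_k^S=\Gamma^S_{ij}(2^{-k-1})$ for $k\ge0$. Suppose that $x_{ij}(t)\in(2^{-k-1},2^{-k}]$. Then $\gamma_k^{S^*}\le\varepsilon(t)$ and $\frac12x_{ij}(t)^{3/2}\le2^{-k/2}\,2^{-k-1}$. By convexity, $\Gamma_{ij}^{S^*}(\frac12x_{ij}(t)^{3/2})\le2^{-k/2}\gamma_k^{S^*}$. In every case, therefore,

$$\Gamma_{ij}^{S^*}\big(\tfrac12x_{ij}(t)^{3/2}\big)\le\sum_{S\subseteq[n]}\sum_{k\ge0}2^{-k/2}\gamma_k^S\,\mathbf 1\{\varepsilon(t)\ge\gamma_k^S\}.$$

Let $s_{ij}=\tau^{-1}\int_0^\tau\frac12x_{ij}(t)^{3/2}dt$. Jensen's inequality and (3.4) yield

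$$\mathbb E\,\Gamma^{S^*}_{ij}(s_{ij})\le C(h+T^{-1/2}).\tag{3.5}$$

For each pair $(i,j)$, take a maximizer in the definition of $\Gamma_{ij}^{S^*}(s_{ij})$. Let $x^\circ$ be the average of these $mn$ matrices, and put $y=\theta\circ x^\circ$. By concavity,

$$G_{S^*}(y)\ge V-\frac1{mn}\sum_{i,j}\Gamma_{ij}^{S^*}(s_{ij}).\tag{3.6}$$

Write $A=A((0,\tau])$. Since $\sum_lx_{lj}^{3/2}\ge n^{-1/2}$, we have $q_{ij}\le\sqrt n\,x_{ij}^{3/2}$. Hence

$$A_{ij}\le2\tau\sqrt n\,s_{ij}=\frac{\kappa s_{ij}}{mn}\le y_{ij}.$$

So $y-A$ is nonnegative with column sums $\theta'$, and $V'\ge F'(y-A,P)$.

Let $Y_i$ count the acceptances of item $i$ in Stage I. An item $i\in S^*$ has already earned $r_ib_i$. An item $i\notin S^*$ has $b_i'=b_i-Y_i$, so its contribution to $\mathrm{Rev}_1/T+F'(y-A,P)$ is

$$r_i\min\Big\{\frac{b_i}T,\ \sum_jP_{ij}y_{ij}+\frac{Y_i}T-\sum_jP_{ij}A_{ij}\Big\}.$$

It follows that $\mathrm{Rev}_1/T+V'\ge G_{S^*}(y)-\sum_i|Y_i/T-\sum_jP_{ij}A_{ij}|$. Now apply (3.3), (3.5) and (3.6). ∎

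**Theorem 3.6.** *With any forecast satisfying (3.1), Algorithm 1 has regret at most $C(\sqrt T+Th)$.*

*Proof.* By Lemma 3.5, it suffices to show that the expected revenue after time $\tau$ is at least $T\,\mathbb EV'-C(\sqrt T+Th)$.

Put $\eta=\|\hat\theta'-\theta'\|_1$, so that $\mathbb E\eta\le h/\tau+mT^{-1/2}$. Let $S$ be the set of items sold out by time 1. Lemma 3.4 and concavity give

$$G'_S(\theta'\circ\bar x)\ge V'-2\eta-\frac1\tau\int_\tau^{2\tau}\xi\,dt.\tag{3.7}$$

Write $A'=A((\tau,2\tau])$ and $A''=A((2\tau,1])$, and put $z=\theta'\circ\bar x-A'$. Since $\theta_j'\ge\kappa/2\ge\tau$, we have $A'_{ij}\le\tau\bar x_{ij}\le\theta'_j\bar x_{ij}$. So $z\ge0$, and consequently $\|\hat z-z\|_1\le\eta+\|N'/T-A'\|_1$.

Each column of $A''$ has the same sum as the corresponding column of $z$. It is also proportional to the corresponding column of $\hat z$, unless that column is zero. Thus $\|A''-\hat z\|_1\le\|z-\hat z\|_1$, and

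$$\|A'+A''-\theta'\circ\bar x\|_1=\|A''-z\|_1\le2\eta+2\|N'/T-A'\|_1.\tag{3.8}$$

After time $\tau$, an item $i\in S$ earns $r_ib_i'$, and every acceptance of an item outside $S$ is a sale. By (3.3), the expected revenue after $\tau$ is at least $T\,\mathbb EG_S'(A'+A'')-C\sqrt T$. Combine this with (3.7), (3.8) and (3.3). ∎

### 3.6. Lower Bound of Regret

**Lemma 3.7.** *Let $f,g,f_0$ be rate functions such that $f-g$ is hidden until $t$ and $\Delta=\int_0^1(f-g)\ge2/T$. Let type 2 have rate $f$ or $g$, and let every other type have rate $f_0$. There are $r,b,P$ such that the two regrets of any algorithm, even one that knows $P$, sum to at least $\frac18\kappa e^{-1/\kappa}\,Tt\Delta$.*

*Proof.* Let all rewards be 1. Put $P_{11}=\Delta/2$, $P_{21}=\Delta/4$ and $P_{12}=1$, and let the other entries be zero. Put $b_1=\lfloor T\int_0^1f\rfloor$ and $b_2=\lceil T\rceil$. Let $Z$ count the type 1 arrivals in $[0,t]$, and let $Z_1$ count those among them who are shown item 1.

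Under $g$, we have $T\int_0^1g+T\theta_1\Delta/2\le b_1$. The offline solution can therefore give item 1 to everyone. Each type 1 customer who is not shown item 1 loses at least $\Delta/4$, so the regret is at least $\frac\Delta4\mathbb E_g[Z-Z_1]$.

Under $f$, giving item 1 to type 2 and item 2 to type 1 shows that $TV\ge b_1+T\theta_1\Delta/4$. The algorithm earns at most $b_1+\frac\Delta4(T\theta_1-\mathbb E_fZ_1)$, so the regret is at least $\frac\Delta4\mathbb E_fZ_1$.

The two laws of the type 2 arrivals on $[0,t]$ have relative entropy

$$T\int_0^t\Big(f\log\frac fg-f+g\Big)\le T\int_0^t\frac{(f-g)^2}g\le\frac1\kappa .$$

Condition on all randomness other than the type 2 arrival times. Then $Z$ is fixed, and $Z_1\in[0,Z]$ is a function of the type 2 arrivals in $[0,t]$. The Bretagnolle–Huber inequality [15, Theorem 14.2] says that the two error probabilities of a test sum to at least $\frac12e^{-\mathrm{KL}}$. Applied to the randomized test $Z_1/Z$, it gives

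$$\mathbb E_fZ_1+\mathbb E_g[Z-Z_1]\ge\tfrac12e^{-1/\kappa}\,\mathbb EZ\ge\tfrac12e^{-1/\kappa}\kappa Tt.\qquad∎$$

**Lemma 3.8.** *There are $c,T_0>0$, depending only on $\kappa$, such that $R_T(\mathcal F)\ge c\sqrt T$ for $T\ge T_0$.*

*Proof.* Take $r_1=P_{11}=1$ and $b_1=\lceil T\theta_1\rceil$, and let the other entries of $P$ be zero. The regret is at least $\mathbb E(N-b_1)^+$, where $N$ is Poisson with mean $T\theta_1\ge\kappa T$. Apply the central limit theorem. ∎

**Theorem 3.9.** *There are positive constants $c=c(\kappa)$, $T_0=T_0(\kappa)$ and $C=C(m,n,\kappa)$ such that, for every convex class $\mathcal F$ and every $T\ge T_0$,*

$$c\big(\sqrt T+TH_T(\mathcal F)\big)\le R_T(\mathcal F)\le C\big(\sqrt T+TH_T(\mathcal F)\big).$$

*Proof.* The upper bound is Theorem 3.6 with $h=3mH_T(\mathcal F)$. For the lower bound, take the supremum in Lemma 3.7 over $t$ and $f,g\in\mathcal F$, with $f_0=g$. Pairs with $\Delta<2/T$ contribute at most 2 to $TH_T(\mathcal F)$. Lemma 3.8 covers these pairs and the term $\sqrt T$. ∎

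## 4. Regret for Smooth Rate Functions

We now evaluate $H_T$. Write $L=\log T$. Constants may depend on the class unless stated otherwise.

All our lower bounds use the pair $f_0=(1+\kappa)/2$ and $f_0+\frac{1-\kappa}2u$, where $|u|\le1$ is chosen so that both functions belong to the class. If $u$ is hidden until $t$, this pair gives

$$H_T\ge\frac{1-\kappa}2\,t\int_0^1u.\tag{4.1}$$

For upper bounds, we use an interpolation estimate.

**Lemma 4.1.** *Let $v$ be real and continuous on $[0,s]$, where $0<s\le1$, and let $d\ge1$. There are $d$ distinct nodes in $[0,s]$ such that the polynomial $p$ of degree less than $d$ interpolating $v$ at them satisfies*

$$\max_{[0,1]}|p|\le8^ds^{1/2-d}\|v\|_s.$$

*Proof.* By averaging, some $w\in[0,s/d]$ has $\sum_{k=0}^{d-1}v(w+ks/d)^2\le(d/s)\|v\|_s^2$. Take the nodes $w+ks/d$. On $[0,1]$, the $k$th Lagrange basis polynomial is bounded by $(d/s)^{d-1}/(k!\,(d-1-k)!)$. These bounds sum to $(2d/s)^{d-1}/(d-1)!\le(2e/s)^{d-1}$. Finally, $\sqrt d\,(2e)^{d-1}\le8^d$. ∎

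### 4.1. Periodic and Polynomial Rates

**Theorem 4.2.** *(a) For the class of all rate functions with period $\nu\in(0,1]$, $R_T=\Theta(\sqrt T+\nu T)$, uniformly in $\nu$.*

*(b) For the class of polynomial rate functions of degree at most $d$, where $d\ge1$, $R_T=\Theta(T^{2d/(2d+1)})$.*

*Proof.* (a) For $t<\nu$, we have $t\omega_T(t)\le\nu$. If $t\ge\nu$ and $u\in\mathcal U$ is hidden until $t$, then

$$\int_0^1|u|\le\frac{\lceil1/\nu\rceil}{\lfloor t/\nu\rfloor}\int_0^t|u|\le\frac4{t\sqrt T}.$$

For the lower bound, let $u$ be the indicator of the second half of each period. It is hidden until $\nu/2$ and has integral at least $1/4$.

(b) Put $t_*=T^{-1/(2d+1)}$. Lemma 4.1 with $d+1$ nodes gives

$$t\,\omega_T(t)\le\min\{t,\ 8^{d+1}t^{1/2-d}T^{-1/2}\}\le8^{d+1}t_*.$$

The function $u(s)=s^d$ is hidden until $t_*$ and has integral $1/(d+1)$. Both parts now follow from (4.1) and Theorem 3.9. ∎

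For a cycle of $q=\nu T$ customers, part (a) gives $\Theta(\sqrt T+q)$ in our model, compared with the bound $O(\sqrt{qT})$ of [4].

### 4.2. Analytic Rates

Let $\Omega\ne\mathbb C$ be a simply connected domain that contains $[0,1]$ and is symmetric about the real axis. For $B\ge1$, let $\mathcal A(\Omega,B)$ be the class of rate functions that extend holomorphically to $\Omega$ with modulus at most $B$.

Let $\varphi$ map $\Omega$ conformally onto the unit disc, with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry, $\varphi$ is real and increasing on $[0,1]$. Put

$$\rho=\varphi(1),\qquad\alpha=\log(1/\rho).$$

Thus $\alpha$ is the Green function of $\Omega$, evaluated at the two ends of the selling period. For the disc $|z|<a$ with $a>1$, it is $\log a$. For the strip $|\operatorname{Im}z|<a$, it is $\log\coth(\pi/(4a))$.

**Theorem 4.3.** *As $T\to\infty$,*

$$R_T(\mathcal A(\Omega,B))=\Theta\Big(\frac T{\sqrt{\log T}}\,\exp\big(-\sqrt{2\alpha\log T}\big)\Big).$$

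*Proof.* Choose $K\ge1$ with $1/K\le\varphi'\le K$ on $[0,1]$, and put $\sigma_0=\sqrt{\alpha L/2}$. By Theorem 3.9, we must show that $H_T=\Theta(L^{-1/2}e^{-2\sigma_0})$.

For the lower bound, take $u=\varphi^d$. It is hidden until $t_d=T^{-1/(2d+1)}/K$, and its integral is at least $\rho^{d+1}/(K(d+1))$. Choose $d$ with $2d+1=\sqrt{2L/\alpha}+O(1)$. Then $L/(2d+1)+\alpha d=2\sigma_0+O(1)$, and (4.1) gives the claim.

For the upper bound, let $u\in\mathcal U$ be hidden until $t$. Put $v=u\circ\varphi^{-1}$ and $s=\varphi(t)\le\rho$. Then $|v|\le2B$ on the disc, $\|v\|_s^2\le K/T$, and $t\le Ks$. Suppose that $d\ge1$ and $ds\le1/2$. Let $p$ be the polynomial of Lemma 4.1, and let $\ell$ be the monic polynomial of degree $d$ vanishing at its nodes. Hermite's formula states that

$$v(w)-p(w)=\frac1{2\pi\mathrm i}\oint\frac{\ell(w)\,v(\zeta)}{\ell(\zeta)(\zeta-w)}\,d\zeta .$$

Integrating over circles with radius tending to 1, we obtain for $w\in[0,\rho]$

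$$|v(w)-p(w)|\le\frac{2B}{1-\rho}\cdot\frac{\max\{w,s\}^d}{(1-s)^d}\le\frac{4B}{1-\rho}\max\{w,s\}^d .$$

Moreover, $\int_0^\rho\max\{w,s\}^d\,dw\le s\rho^d+\rho^d/d\le2\rho^d/d$. Since $|\int_0^1u|\le K\int_0^\rho|v|$, it follows that

$$\omega_T(t)\le C\Big(\frac{\rho^d}d+\frac{(8/s)^d}{\sqrt T}\Big).\tag{4.2}$$

Put $\sigma=\log(16/(\rho s))$, so that $t\le Ce^{-\sigma}$. First suppose that $\sigma_0/3\le\sigma\le3\sigma_0$, and take $d=\lfloor L/(2\sigma)\rfloor$. For large $T$, we have $d=\Theta(\sqrt L)$ and $ds\le1/2$. Also $(8/s)^dT^{-1/2}\le(\rho/2)^d\le\rho^d/d$. Hence (4.2) gives

$$\omega_T(t)\le CL^{-1/2}e^{-\sigma_0^2/\sigma},\qquad t\,\omega_T(t)\le CL^{-1/2}e^{-\sigma-\sigma_0^2/\sigma}\le CL^{-1/2}e^{-2\sigma_0}.$$

If $\sigma>3\sigma_0$, then $t\,\omega_T(t)\le t\le Ce^{-3\sigma_0}$. If $\sigma<\sigma_0/3$, monotonicity bounds $\omega_T(t)$ by its value at $\sigma=\sigma_0/3$, which is at most $Ce^{-3\sigma_0}$. Both are of smaller order. ∎

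**Remark 4.4.** Summing forecast errors over time would not give this order. Each $d$ within $L^{1/4}$ of the choice in the lower bound has $t_d\,\omega_T(t_d)\ge cH_T$, and $t_{d+1}/t_d\to e^\alpha$ on that range. Thus $\int_0^1\omega_T\ge cL^{1/4}H_T$. Lemma 3.5 avoids this extra factor.

### 4.3. Rates of Bounded Frequency

For $W>0$, let $\mathcal B(W)$ be the class of smooth rate functions with $|f^{(k)}|\le W^k$ for all $k\ge1$. By Bernstein's inequality, it contains every rate function given by a trigonometric sum that has frequencies at most $W$ and is bounded by 1 on the real line.

**Theorem 4.5.** *For every fixed $W>0$,*

$$R_T(\mathcal B(W))=T\exp\big(-(1+o(1))\sqrt{\log T\log\log T}\big).$$

*Proof.* Put $\sigma_0=\frac12\sqrt{L\log L}$. For $d\ge W$, let $u(s)=\sin^d(Ws/d)$. This is a sum of complex exponentials with frequencies at most $W$, and its coefficients have total modulus 1. So $|u^{(k)}|\le W^k$. On $[0,1]$, we have $(Ws/(2d))^d\le u(s)\le s^d$. Apply (4.1) with $t=T^{-1/(2d+1)}$ and $d=\lceil\sqrt{L/\log L}\rceil$ to get $H_T\ge e^{-(2+o(1))\sigma_0}$.

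Conversely, Lemma 4.1 and the Lagrange remainder give, for every $d\ge1$,

$$\omega_T(t)\le2W^d/d!+(8/t)^dT^{-1/2}.$$

Put $\sigma=\log(8/t)$. For $\sigma_0/3\le\sigma\le3\sigma_0$, take $d=\lfloor(L/2-3\sigma_0)/\sigma\rfloor$. The second term is then at most $e^{-3\sigma_0}$. By Stirling's formula, the first is $\exp(-(1+o(1))\sigma_0^2/\sigma)$, uniformly on this range. Therefore $t\,\omega_T(t)\le e^{-(2+o(1))\sigma_0}$. The two other ranges of $\sigma$ are handled as in Theorem 4.3. ∎

### 4.4. The Threshold for Vanishing Average Regret

Let $M_0=1,M_1,M_2,\dots$ be a positive log-convex sequence. Let $\mathcal F_M$ be the class of smooth rate functions with $|f^{(k)}|\le M_k$ for all $k\ge1$. We call $M$ *quasi-analytic* if $\sum_{k\ge1}M_{k-1}/M_k=\infty$. We use two classical facts [11, Theorems 1.3.8 and 1.3.5].

1. (Denjoy–Carleman.) Suppose that $M$ is quasi-analytic and $|u^{(k)}|\le C^{k+1}M_k$ on an interval for all $k\ge0$. If $u$ vanishes to infinite order at one point, then $u=0$.
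2. If $a_0\ge a_1\ge\dots>0$ is summable, there is a smooth, compactly supported probability density $v$ with $|v^{(k)}|\le2^k/(a_0\cdots a_k)$ for all $k\ge0$.

**Theorem 4.6.** *If $M$ is quasi-analytic, then $R_T(\mathcal F_M)=o(T)$. Otherwise, $R_T(\mathcal F_M)=\Theta(T)$.*

*Proof.* Suppose that $M$ is quasi-analytic, and fix $t>0$. By the Arzelà–Ascoli theorem, $\mathcal U$ is compact in $C^\infty[0,1]$. If $\omega_T(t)$ did not tend to zero, a limit point would give $u\in\mathcal U$ with $\|u\|_t=0$ and $\int_0^1u>0$. This contradicts the first fact. Since $H_T\le\max\{t,\omega_T(t)\}$ for every $t$, we have $H_T\to0$.

Otherwise, apply the second fact with $a_k=2M_{k-1}/M_k$ for $k\ge1$ and $a_0=a_1$. Let $u$ be the translate of $a_0v$ whose support begins at $1/2$. Then $0\le u\le1$ and $|u^{(k)}|\le M_k$. This function has positive integral over $[0,1]$ and is hidden until $1/2$ for every $T$. By (4.1), $H_T$ is bounded away from zero. ∎

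For example, bounds of order $(k\log k)^k$ allow vanishing average regret, while bounds of order $(k\log^2k)^k$ do not. The same bump shows that positive bounds on finitely many derivatives leave the regret linear, however small those bounds are.

## 5. Unknown Smoothness

The forecast of Section 3.2 uses the class $\mathcal F$. We remove this need for nested classes by combining a median of estimates with Lepski's method of intersecting confidence intervals.

**Theorem 5.1.** *Let $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$ be convex classes, and put $J=2\lceil8\log T\rceil+1$. One algorithm has regret at most*

$$C(m,n,\kappa)\big(\sqrt T+TH_{T/J}(\mathcal F_k)\big)$$

*on $\mathcal F_k$, simultaneously for all $k\le T$.*

*Proof.* Split the type $j$ arrivals uniformly at random into $J$ independent Poisson processes of intensity $(T/J)\lambda_j$. Fix a dyadic time $t$. For each $l\le T$, let $\omega_l$ denote $\omega_{T/J}(t)$ for the class $\mathcal F_l$. Apply Lemma 3.3 for this class to each of the $J$ processes. Let $I_l$ be the closed interval of radius $3\omega_l$ about the median of the estimates.

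Choose the least $l^*$ for which $\bigcap_{l^*\le l\le T}I_l$ is nonempty. The forecast is the midpoint of this intersection, clipped to $[\kappa,1]$.

Suppose that $\lambda_j\in\mathcal F_k$ and $l\ge k$. Each estimate errs by more than $3\omega_l$ with probability less than $1/4$. By Hoeffding's inequality, $\mathbb P(\theta_j\notin I_l)\le e^{-J/8}\le T^{-2}$. So with probability at least $1-1/T$, all intervals with $l\ge k$ contain $\theta_j$. In that event $l^*\le k$, the midpoint lies in $I_k$, and the error is at most $6\omega_k$.

The mean squared error is therefore at most $36\omega_k^2+1/T$. Thus (3.1) holds with $h=m\big(12H_{T/J}(\mathcal F_k)+T^{-1/2}\big)$, and Theorem 3.6 applies. ∎

**Corollary 5.2.** *(a) Let $\Omega_k$ be the open $1/k$-neighborhood of $[0,1]$ in $\mathbb C$. One algorithm attains the order of Theorem 4.3 on every class $\mathcal A(\Omega_k,k)$. In particular, its average regret tends to zero for all real-analytic rate functions.*

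*(b) There are quasi-analytic sequences $M$ and $M'$ such that no algorithm has worst-case regret $o(T)$ on both $\mathcal F_M$ and $\mathcal F_{M'}$.*

*Proof.* (a) The classes are nested, and their union contains every real-analytic rate function. Since $\sqrt{\log(T/J)}=\sqrt{\log T}-o(1)$, replacing $T$ by $T/J$ does not change the order of $H_T$ found in Theorem 4.3.

(b) By a theorem of Mandelbrojt [18] (see also [19]), every smooth function on a compact interval can be written as $u_1-u_2$, where $|u_1^{(k)}|\le C^{k+1}M_k$ and $|u_2^{(k)}|\le C^{k+1}M_k'$ for some quasi-analytic $M$ and $M'$. Apply this to a smooth function that vanishes on $[0,1/2]$ and has positive integral. Absorb the factors $C^k$ into the two sequences, which remain quasi-analytic.

Let $f_0=(1+\kappa)/2$, which belongs to both classes. For small $\epsilon>0$, we have $f_0+\epsilon u_1\in\mathcal F_M$ and $f_0+\epsilon u_2\in\mathcal F_{M'}$. Lemma 3.7 with $t=1/2$ shows that the two regrets sum to at least $cT$. ∎

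## 6. Conclusion

When rate functions are unknown, slow change alone does not make the average regret vanish. Stock links the first recommendation to the last, so early traffic must determine total demand. For convex classes, $H_T$ measures the cost of this extrapolation up to a constant factor, and learning the preferences adds only $O(\sqrt T)$. Among classes defined by derivative bounds, quasi-analyticity is the exact threshold. Even for analytic rates, the best worst-case average regret decays more slowly than every power of $T$.

## 7. Future Work

Our constants are not sharp in $m$, $n$ or $\kappa$. In particular, the sum over sold-out sets in Lemma 3.5 costs a factor $2^n$. It remains to find the correct dependence on these parameters and to allow rates that vanish. Convexity is used only to construct the forecast, so Theorem 3.6 and Lemma 3.7 also apply to non-convex classes, but we do not know when they match there. Finally, our forecast is defined by an infinite-dimensional convex program. We have not studied its computation or tested the algorithm numerically.

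## Appendix A. Notations

| Symbol | Meaning |
|---|---|
| $n,\ m,\ T$ | Number of items, number of types, market scale |
| $r_i,\ b_i,\ P_{ij}$ | Reward, stock, purchase probability |
| $\lambda_j,\ \theta_j,\ \kappa$ | Rate function, its integral, lower bound on rates |
| $\mathcal F,\ \mathcal U$ | Class of rates and its set of differences |
| $TV,\ R_T$ | Offline value and minimax regret |
| $\omega_T(t),\ H_T$ | Largest demand difference hidden until $t$, and $\sup_t t\,\omega_T(t)$ |
| $x(t),\ q(t),\ U(t)$ | Plan, assignment probabilities, confidence indices |

## References

[1] S. Agrawal and N. R. Devanur, *Bandits with concave rewards and convex knapsacks*, EC, 2014.

[2] J.-Y. Audibert and S. Bubeck, *Minimax policies for adversarial and stochastic bandits*, COLT, 2009.

[3] A. Badanidiyuru, J. Langford, and A. Slivkins, *Resourceful contextual bandits*, COLT, 2014.

[4] S. Balseiro, H. Lu, and V. Mirrokni, *The best of many worlds: Dual mirror descent for online allocation problems*, Oper. Res., 71 (2023).

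[5] A. Boskovic, Q. Chen, D. Kufel, and Z. Zhou, *Online learning and matching for resource allocation problems*, arXiv:1911.07409, 2019.

[6] P. Bumpensanti and H. Wang, *A re-solving heuristic with uniformly bounded loss for network revenue management*, Management Sci., 66 (2020).

[7] W. C. Cheung, W. Ma, D. Simchi-Levi, and X. Wang, *Inventory balancing with online learning*, Management Sci., 68 (2022).

[8] L. Demanet and A. Townsend, *Stable extrapolation of analytic functions*, Found. Comput. Math., 19 (2019).

[9] D. L. Donoho, *Statistical estimation and optimal recovery*, Ann. Statist., 22 (1994).

[10] Y. Feng, J. Jiang, and Y. Wang, *Non-stationary online resource allocation: Learning from a single sample*, arXiv:2602.18114, 2026.

[11] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed., Springer, 1990.

[12] S. Jia, Q. Xie, N. Kallus, and P. I. Frazier, *Smooth non-stationary bandits*, ICML, 2023.

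[13] J. Jiang, X. Li, and J. Zhang, *Online stochastic optimization with Wasserstein-based non-stationarity*, arXiv:2012.06961, 2020.

[14] A. Juditsky and A. Nemirovski, *Nonparametric estimation by convex programming*, Ann. Statist., 37 (2009).

[15] T. Lattimore and C. Szepesvári, *Bandit Algorithms*, Cambridge University Press, 2020.

[16] M. Li and J. Zhang, *A first-order learning algorithm for online resource allocation with constant regret*, arXiv:2609.05895, 2026.

[17] L. Lyu and W. C. Cheung, *Online resource allocation: Bandits feedback and advice on time-varying demands*, arXiv:2302.04182, 2023.

[18] S. Mandelbrojt, *Sur les fonctions indéfiniment dérivables*, Acta Math., 72 (1940).

[19] J.-P. Rolin, P. Speissegger, and A. J. Wilkie, *Quasianalytic Denjoy–Carleman classes and o-minimality*, J. Amer. Math. Soc., 16 (2003).

[20] A. Vera and S. Banerjee, *The Bayesian prophet: A low-regret framework for online decision making*, Management Sci., 67 (2021).

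[21] X. Zhang, H. Qin, and M. C. Chou, *Online resource allocation with non-stationary customers*, ICML, 2024.
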